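# The Structure of Stable Classes of Mathematical Programs

Claude

*Autonomous unpublished manuscript*

Call a class of continuous functions on $E^n$ stable if the closure property of Evans and Gould holds for every finite, strictly feasible system of inequalities drawn from it. This paper shows that such a class has a hidden convexity, provided that its members separate any two points in either order and can confine any bounded set to a compact region. (Bounds on the variables suffice for both.) Under these two assumptions, all members of the class are quasiconvex with respect to a single rule for mixing points, all nonempty feasibility regions are contractible, and every infeasible finite system has an infeasible subsystem of at most $n+1$ constraints. Applications are made to continuous policies, equality constraints, and Lagrange multipliers. Finally, a confining class that is invariant under reflection in every point is shown to be stable if and only if its members are explicitly quasiconvex.

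---

CONSIDER the mathematical program

$$P\text{: Maximize } f(x) : g(x)\le b,\quad x\in E^n,$$

where $f:E^n\to E^1$ and $g:E^n\to E^m$ are continuous. As in EVANS AND GOULD [8] and GREENBERG AND PIERSKALLA [9], write $S_b=\{x:g(x)\le b\}$ and $I_b=\{x:g(x)<b\}$. The supremum of $P$ is $f_{\sup}(b)$, and its set of optimal solutions is $\Omega_b$. Distance is denoted by $\rho$, and $\eta_\epsilon(A)$ is the open $\epsilon$-neighborhood of $A$.

We use two theorems of Evans and Gould about the map $S:b\mapsto S_b$. *At a right-hand side $b$ for which $S_b$ is compact and $I_b\ne\emptyset$:*

(1) *$S$ is upper semicontinuous (usc) exactly when $S_{b'}$ is compact for some $b'>b$;*

(2) *$S$ is lower semicontinuous (lsc) exactly when $\operatorname{cl} I_b=S_b$.*

The two semicontinuities together amount to continuity in the Hausdorff metric. The equation in (2) is the *closure property*.

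The closure property is hard to verify directly, so one looks for classes of functions in which it follows from $I_b\ne\emptyset$. Evans and Gould found one, the *explicitly quasiconvex* functions. These are the quasiconvex functions $g$ for which $g(y)<g(x)$ implies $g(z)<g(x)$ at all $z$ strictly between $x$ and $y$. Greenberg and Pierskalla added the increasing functions and, for $b>0$, the positively homogeneous ones. Each proof moves a feasible point into $I_b$ along a path that serves all the constraints at once. We ask the converse question: what structure must a class have if it is stable?

Let $F$ be any set of continuous real functions on $E^n$. A *system* from $F$ is a finite list of constraints $g_i(x)\le b_i$ with $g_i\in F$. We say that

(1) $F$ is *stable* if $\operatorname{cl} I_b=S_b$ for every system from $F$ with $I_b\ne\emptyset$;

(2) $F$ is *confining* if every bounded set lies in $I_b$ for some system from $F$ with $S_b$ compact;

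(3) $F$ is *separating* if, for every ordered pair of distinct points $x,y$, some $g\in F$ has $g(x)<g(y)$.

Stability says that every local minimum of a function $\max_i[g_i(x)-b_i]$ is global. The other two conditions hold whenever $F$ contains the *bounds* $\pm x_1,\dots,\pm x_n$, or the distance functions of a complete Riemannian metric. No differentiability is assumed.

The closure property asserts only that certain small sets are nonempty. Our main result is that, in a confining and separating class, it forces all nonempty feasibility regions to be contractible. The sections below (1) establish this structure, (2) characterize stability by the existence of continuous policies, (3) treat functional perturbation of equality constraints, (4) bound the number of constraints that matter, and (5) examine symmetric and additive classes. The proofs are collected in the appendix.

## STRUCTURE OF STABLE CLASSES

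AN *open region* of $F$ is the set $I_b$ of a system from $F$. A *closed region* is any intersection, finite or infinite, of sets $\{x:g(x)\le\beta\}$ with $g\in F$. The smallest closed region containing $x$ is

$$K_x=\{z: g(z)\le g(x)\text{ for all } g\in F\}.$$

Thus $F$ is separating exactly when $K_x=\{x\}$ for all $x$.

**THEOREM 1.** *Let $F$ be stable and confining. Every nonempty open region is contractible if and only if each $K_x$ can be contracted to a point within every open set that contains it. In particular, if $F$ is also separating, then every nonempty open region is contractible.*

A *mixing rule* assigns a point $\mu(\lambda)\in E^n$ to each probability distribution $\lambda$ on $E^n$ with finite support. It must send the unit mass at $x$ to $x$, and it must be continuous on the simplex of distributions carried by any given finite set. The ordinary weighted average is one such rule.

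**THEOREM 2.** *Let $F$ be stable, confining, and separating.*

(a) *There is a mixing rule $\mu$ such that*

$$g(\mu(\lambda))\le\max\{g(x):x\in\operatorname{supp}\lambda\}\quad\text{for all } g\in F\text{ and all }\lambda.$$

(b) *Every nonempty closed region is a retract of $E^n$, and hence is contractible.*

Part (b) requires no strictly feasible point. It applies to every nonempty $S_b$ and, when $-f\in F$, to every nonempty $\Omega_b$.

The hypotheses of Theorem 2 hold for the explicitly quasiconvex functions. They also hold for the geodesically convex functions of any complete Riemannian metric of nonpositive curvature on $E^n$. Here are two further classes that satisfy them; the verifications are in the appendix.

*Example 1.* Take the bounds together with all continuous functions that are increasing in the sense of reference 9: $x\ge y$ and $x\ne y$ imply $g(x)>g(y)$. Already for $n=2$, no homeomorphic change of variables makes all these functions quasiconvex. The mixing rule therefore cannot, in general, be the weighted average in other coordinates.

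*Example 2.* Let $A$ be a finite list of vectors such that any $n$ entries of the combined list $A,e_1,\dots,e_n$ are linearly independent, where the $e_j$ are the unit coordinate vectors. For sufficiently small $\delta>0$, take the bounds, with arbitrary additive constants, and all functions

$$a\cdot x+r(x),\qquad a\in A,\qquad |r(x)-r(y)|\le\delta|x-y|.$$

The functions that are positively homogeneous of positive degree, and positive away from the origin, form a stable confining class that is not separating. Theorem 1 still applies to it, since $K_x$ is the segment from $0$ to $x$.

The next three examples show the role of each hypothesis.

*Example 3.* Identify $E^2$ with the complex plane, and let $F=\{\pm\operatorname{Re}z^2,\ \pm\operatorname{Im}z^2\}$. This class is confining, and it is stable because $z\mapsto z^2$ is an open map. It is not separating, and it has disconnected regions.

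*Example 4.* Let $\Phi$ be a homeomorphism of $E^2$ onto a U-shaped open set, and let $F$ consist of the linear functions of $\Phi(x)$. This class is stable and separating, but not confining. A half-plane that cuts off the two tips of the U gives a disconnected region.

*Example 5.* On $E^2$ take $|x|$, $-|x|$, and, for each unit vector $u$,

$$g_u(x)=-\min\{|x|,\ \max(0,\,1-\angle(u,x))\},\qquad g_u(0)=0.$$

This class is confining and separating. Each nonempty $S_b$ is described by an interval of radii and by either a short arc of angles or all angles, so it is connected. Yet annuli occur. Thus connectedness of all feasibility regions cannot replace stability.

For a single function, ZANG AND AVRIEL [17] related lower semicontinuity of the level sets to the absence of nonglobal local minima. AVRIEL AND ZANG [2] studied functions that are quasiconvex along arcs. For differentiable programs, MARTIN [12] characterized the sufficiency of the Kuhn-Tucker conditions by a first-order condition of invexity type.

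In abstract convexity, HORVATH [11] takes contractible hulls as an axiom and derives mixing maps, selections, and fixed points from it. VAN DE VEL [16] obtains conclusions of this kind from connectedness together with further axioms, notably the separation of disjoint convex sets by complementary half-spaces. Theorems 1 and 2 assume neither contractible hulls nor such half-spaces.

The closest precedents known to us are in approximation theory. BROWN [6] derives higher connectedness from a betweenness property of closed sets in a finite-dimensional normed space. For the maximum norm this concerns sets that meet every box in a connected set, and so it anticipates the contractibility conclusion for classes containing the bounds. Related results of Tsar'kov on lower semicontinuous metric projections are surveyed in reference 1. Those results concern a set cut by the balls of a norm, whereas here all the constraints are arbitrary members of $F$.

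## POLICY STABILITY

LET $\Pi$ be any metric space. A *parametric system* from $F$ is a continuous map $G:\Pi\times E^n\to E^m$ such that each $G_i(p,\cdot)$ differs from a member of $F$ by a constant, and such that

$$I(p)=\{x:G(p,x)<0\}\ne\emptyset\quad\text{for all } p\in\Pi.$$

Both the right-hand side and the constraint functions may therefore vary with $p$. Put $S(p)=\{x:G(p,x)\le0\}$. A *policy* on a subset $A$ of $\Pi$ is a continuous map $s:A\to E^n$ with $s(p)\in S(p)$.

**THEOREM 3.** *For a confining and separating class $F$, the following are equivalent.*

(1) *$F$ is stable.*

(2) *For every parametric system from $F$, every policy on a closed, possibly empty, set $A\subset\Pi$ extends to a policy on $\Pi$ with $s(p)\in I(p)$ for $p\notin A$.*

(3) *For every system from $F$ and every $y\in I_b$, there is a continuous $H:S_b\times[0,1]\to S_b$ with $H(x,0)=x$, $H(x,1)=y$, and $H(x,t)\in I_b$ for all $t>0$.*

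For explicitly quasiconvex constraints one may take $H(x,t)=(1-t)x+ty$. Statement (3) says that this argument, with curved paths allowed, accounts for every stable class that is confining and separating.

**COROLLARY 3.1.** *Let $F$ be stable, confining, and separating. Let $G$ be a parametric system from $F$ whose sets $S(p)$ are uniformly bounded near each parameter value. Let $f(p,x)$ be continuous, with $-f(p,\cdot)\in F$ for all $p$. Then for every $\epsilon>0$ there is a policy on $\Pi$ that is everywhere strictly feasible and within $\epsilon$ of the optimal value.*

One cannot take $\epsilon=0$, even without strict feasibility. The program $\max\{x+y:x+\alpha y\le1,\ x,y\ge0\}$ of reference 9 has no continuous optimal policy near $\alpha=1$.

## EQUALITY CONSTRAINTS

NOW ADJOIN the constraints $h(x)=e$, where $h:E^n\to E^k$, and write $T_e=\{x:h(x)=e\}$. For strictly feasible inequalities, Greenberg and Pierskalla showed that stability under changes of the right-hand side implies stability under uniformly small changes of the functions. They cautioned that this need not carry over to equalities. It does carry over, for any number of equalities, within the classes considered here.

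**THEOREM 4.** *Let $F$ be stable, confining, and separating. Suppose that $F$ contains each $g_i$, each $h_j$, and each $-h_j$, and that $Z=S_b\cap T_e$ is nonempty and compact. The following are equivalent.*

(1) *For every $\sigma\in\{-1,1\}^k$, some $x\in I_b$ satisfies $\sigma_j[h_j(x)-e_j]>0$ for all $j$.*

(2) *For every $\epsilon>0$, we have $Z\subset\eta_\epsilon(S_{b'}\cap T_{e'})$ for all $(b',e')$ sufficiently near $(b,e)$.*

(3) *For every $\epsilon>0$, we have $Z\subset\eta_\epsilon(\{x:g'(x)\le b,\ h'(x)=e\})$ for all continuous $(g',h')$ sufficiently near $(g,h)$ in the supremum metric.*

In (1), $e_j$ denotes a component of the right-hand side. The perturbed functions in (3) need not belong to $F$, and the feasibility of the perturbed system is part of the conclusion.

When $F$ is the explicitly quasiconvex class, the $h_j$ are the explicitly quasimonotonic functions of Theorem 4 in reference 9. That theorem treats feasible sequences of right-hand sides, under a different interiority condition.

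## THE NUMBER OF ESSENTIAL CONSTRAINTS

THE COUNTING properties of convex programs also follow from stability.

**THEOREM 5.** *Let $F$ be stable, confining, and separating, and consider a system from $F$.*

(a) *If the system is infeasible, then so is some subsystem of at most $n+1$ constraints.*

(b) *If the system is feasible and $-f\in F$, then some subsystem of at most $n$ constraints gives the same supremum of $f$.*

**COROLLARY 5.1.** *Let $F$ be as in Theorem 5. Let $C$ be an unknown closed region of volume at least $v>0$, contained in a known compact region $S_b$ of volume $V$. Suppose that a query at $x$ either confirms $x\in C$ or returns a constraint from $F$ that holds on $C$ and fails at $x$. Then a point of $C$ can be found with at most $1+(n+1)\ln(V/v)$ queries.*

The corollary counts queries only, and says nothing about the cost of computing the query points. Its proof is the centerpoint argument; *see* BASU AND OERTEL [4] for the relation between that argument and Helly numbers.

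Stability itself obeys a theorem of the same kind.

**THEOREM 6.** *Let $F_0$ be confining and separating, and let $F$ be any set of continuous functions on $E^n$. Then $F_0\cup F$ is stable if and only if $F_0\cup F'$ is stable for every $F'\subset F$ with at most $n$ members.*

Take $F_0$ to be the bounds, and consider the constraints $g(x)\le b$, $l\le x\le u$. They have the closure property for all strictly feasible $(b,l,u)$ if and only if this is true whenever at most $n$ of the functions $g_i$ are retained along with the bounds.

*Example 6.* The number $n$ cannot be lowered. Let $n\ge2$, and choose vectors with $a_1+\dots+a_n=0$ such that any $n-1$ of them form a list of the kind required in Example 2. A generic choice has this property. Let $w$ be a unit vector orthogonal to all the $a_i$, let $r(t)=\min(|t|,1-t)$, and put

$$g_i(x)=a_i\cdot x\quad(i<n),\qquad g_n(x)=a_n\cdot x+\delta\, r(w\cdot x).$$

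For small $\delta>0$, any $n-1$ of these functions form a stable class with the bounds. For the full system with $b=0$, the origin is feasible. No nearby point is strictly feasible, since $\sum_i g_i(x)=\delta r(w\cdot x)\ge0$ there. However, $r(2)<0$, so there are strictly feasible points near $2w$.

## SYMMETRIC AND ADDITIVE CLASSES

CALL $F$ *symmetric* if, along with $g$, it contains $x\mapsto g(a-x)$ for every $a\in E^n$. Any class whose definition does not depend on the choice of Cartesian coordinates is symmetric.

**THEOREM 7.** *A symmetric confining class is stable if and only if all its members are explicitly quasiconvex.*

Thus the class found by Evans and Gould is the largest stable class that is symmetric and confining. Theorem 9 of reference 9 assumes quasiconvexity in order to deduce explicit quasiconvexity; here quasiconvexity is part of the conclusion.

Invariance under translations alone is not enough when $n\ge2$. The class of Example 2 has that invariance, and it contains $a\cdot x+\delta\sin(w\cdot x)$ for unit vectors $w$ orthogonal to $a$. These functions are not quasiconvex.

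**THEOREM 8.** *Let $F$ be stable, confining, separating, and closed under positive linear combinations. Suppose that $F$ contains $-f$ and each $g_i$, that $I_b\neq\emptyset$, and that $f_{\sup}(b)$ is finite. Then there is a vector $\pi\ge0$ with*

$$f_{\sup}(b)=\sup_{x\in E^n}\{f(x)-\pi\cdot[g(x)-b]\}.$$

In such a class, then, stability excludes Lagrangian duality gaps. NESTEROV [15] derives ordinary convexity for an additive class of differentiable functions that contains the linear functions and has no stationary points other than global minima. Theorem 8 assumes neither differentiability nor the presence of linear functions.

## APPENDIX

We use the standard theorems of Tietze, Brouwer, Poincaré-Miranda, and Borsuk-Ulam. We also use Whitehead's theorem in the following form: a nonempty open subset of $E^n$ is contractible if every map of a sphere into it extends over the ball. Finally, we need the topological Radon theorem of BAJMÓCZY AND BÁRÁNY [3]: *for every continuous map of a simplex of dimension at least $n+1$ into $E^n$, there are two disjoint faces whose images meet.*

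All maps below are continuous. A finite intersection of open regions is an open region, and the empty system gives the region $E^n$.

**LEMMA 1.** *Let $F$ be confining, let $C$ be a compact closed region, and let $V\supset C$ be open. Then some system has $C\subset I_b$ and $S_b\subset V$. If $F$ is also separating, every point lies in open regions of arbitrarily small diameter.*

*Proof.* Start with a system for which $C\subset I_b$ and $S_b$ is compact. Each $z\in S_b\setminus V$ violates one of the constraints $g\le\beta$ that define $C$. Choose $\beta'$ with $\beta<\beta'<g(z)$. Finitely many of the resulting open sets $\{g>\beta'\}$ cover $S_b\setminus V$. Append the corresponding constraints $g\le\beta'$ to the system. For the last statement take $C=K_x=\{x\}$. ∎

For $j\ge0$, let $(H_j)$ denote the following statement.

> For $1\le d\le j$, every map of the boundary of a $d$-dimensional ball into an open region extends to a map of the ball into that region.

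The statement $(H_0)$ is vacuous. The next lemma uses the simplex-by-simplex construction familiar from selection theory; *see* MICHAEL [14].

**LEMMA 2.** *Assume $(H_j)$. Let $\mathcal N$ be a finite cover of a compact set $K$ by open regions. There is a $\delta>0$, depending only on $K$ and $\mathcal N$, with the following property.*

*Let $I$ be an open region, $\Sigma$ a finite simplicial complex of dimension at most $j$, and $\varphi:\Sigma\to K$ a map with $\varphi(\Sigma)\subset\eta_\delta(I)$. Then, after a subdivision of $\Sigma$, there are a map $\psi:\Sigma\to I$ and sets $N(\tau)$, one for each simplex $\tau$, such that*

(i) *$N(\tau)$ is an intersection of one or more members of $\mathcal N$;*

(ii) *$N(\tau')\subset N(\tau)$ whenever $\tau'$ is a face of $\tau$;*

(iii) *$\varphi(\tau)\cup\psi(\tau)\subset N(\tau)$.*

*If $\varphi$ maps a subcomplex $\Sigma_0$ into $I$, we may take $\psi=\varphi$ on $\Sigma_0$.*

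*Proof.* Choose $\delta$ so that every ball of radius $2\delta$ centered in $K$ lies in a member of $\mathcal N$. Subdivide $\Sigma$ until each $\varphi(\tau)$ has diameter less than $\delta$. Set $\psi=\varphi$ on $\Sigma_0$. At each remaining vertex $v$, choose $\psi(v)\in I$ within $\delta$ of $\varphi(v)$.

Let $A_\tau$ consist of $\varphi(\tau)$ and the points $\psi(v)$ for the vertices $v$ of $\tau$. By the choice of $\delta$, some member of $\mathcal N$ contains $A_\tau$. Let $N(\tau)$ be the intersection of all such members. Then (i) holds, and (ii) holds because $A_{\tau'}\subset A_\tau$.

We have $\psi(\tau)\subset I\cap N(\tau)$ for vertices and for simplices of $\Sigma_0$. Treat the other simplices in order of increasing dimension. By (ii), the boundary of such a simplex $\tau$ is already mapped into the open region $I\cap N(\tau)$. By $(H_j)$, the map extends over $\tau$ within this region. ∎

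*Proof of Theorem 1.* Each $K_x$ is compact because $F$ is confining.

*Necessity.* By Lemma 1, any open set containing $K_x$ contains an open region that contains $K_x$. Contract $K_x$ within that region.

*Sufficiency.* By Whitehead's theorem it is enough to prove $(H_j)$ for every $j$. Assume $(H_j)$, and let $\varphi$ map the $j$-dimensional sphere $\Sigma$ into an open region $U=I_b$, defined by a vector $g$. We shall show that $\varphi$ is homotopic in $U$ to a constant, which gives $(H_{j+1})$. The method is to tighten the constraints gradually and carry the sphere along.

*Step 1: a cover.* Since $F$ is confining, we may append constraints so that $S_b$ is compact and $U$ still contains $\varphi(\Sigma)$. Choose $b^0<b$ with $\varphi(\Sigma)\subset I_{b^0}$, and put $K=S_{b^0}$. Then $K$ is a compact subset of $U$.

For $x\in K$ we have $K_x\subset K\subset U$, so $K_x$ can be contracted within $U$. By Tietze's theorem, this contraction extends to a homotopy $E^n\times[0,1]\to E^n$ from the identity to a constant. The points whose entire paths lie in $U$ form an open set $V_x\supset K_x$, and $V_x$ can be contracted within $U$.

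Lemma 1 gives a system whose open region $N_x$ contains $K_x$ and whose feasibility region lies in $V_x$. Let $\mathcal N$ be a finite cover of $K$ by sets $N_x$, and take $\delta$ from Lemma 2.

*Step 2: a path of right-hand sides.* Fix $y\in I_{b^0}$, and let $g'\le c^1$ be the system that defines $N_y$. Choose $c^0\ge c^1$ so large that $g'\le c^0$ on $K$. For $0\le t\le1$, consider the system

$$g(x)\le b^0,\qquad g'(x)\le(1-t)c^0+tc^1 .$$

Denote its feasibility region by $S^t$ and its open region by $I^t$. Then

$$S^0=K,\qquad S^1\subset V_y,\qquad y\in I^t\subset S^t\subset K\quad\text{for all }t.$$

Stability gives $\operatorname{cl}I^t=S^t$. A slightly larger right-hand side still gives a closed subset of the compact set $S_b$. By the two Evans-Gould theorems, $t\mapsto S^t$ is continuous in the Hausdorff metric, and therefore uniformly continuous. Hence there are $0=t_0<\dots<t_q=1$ with

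$$S^{t_i}\subset\eta_\delta(S^{t_{i+1}})=\eta_\delta(I^{t_{i+1}}),\qquad i=0,\dots,q-1.$$

*Step 3: moving the sphere.* Put $\varphi_0=\varphi$. Given $\varphi_i:\Sigma\to S^{t_i}$, Lemma 2 yields a map $\varphi_{i+1}:\Sigma\to I^{t_{i+1}}$ and sets $N(\tau)$. We construct a homotopy in $U$ from $\varphi_i$ to $\varphi_{i+1}$ on the prisms $\tau\times[0,1]$, in order of increasing dimension.

Suppose that the prism over each proper face $\tau'$ of $\tau$ has been mapped into $N(\tau')$. By (ii) and (iii), the whole boundary of $\tau\times[0,1]$ is mapped into $N(\tau)$. If $\dim\tau<j$, the prism has dimension at most $j$, and $(H_j)$ extends the map within $N(\tau)$. If $\dim\tau=j$, we use the fact that $N(\tau)$ lies in some $V_x$. The boundary map is then homotopic in $U$ to a constant, so it extends within $U$. No prisms of higher dimension remain.

Thus $\varphi$ is homotopic in $U$ to $\varphi_q$. The image of $\varphi_q$ lies in $V_y$, which can be contracted within $U$. ∎

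**LEMMA 3.** *Let $F$ be stable, confining, and separating. Every map $\varphi$ of the boundary of a ball $D$ into a closed region $C$ extends to a map of $D$ into $C$.*

*Proof.* After intersecting $C$ with a compact region containing the image of $\varphi$, we may assume that $C$ is compact. Let $K=\operatorname{cl}\eta_1(C)$. For $i=1,2,\dots$, cover $K$ by finitely many open regions of diameter less than $2^{-i}$. By Theorem 1, $(H_j)$ holds for all $j$, so Lemma 2 supplies a number $\delta_i$ for this cover. We may assume $\delta_i\le2^{-i}$. By Lemma 1 there are open regions $U_i$ with

$$C\subset U_i\subset\eta_{\delta_i}(C).$$

Extend $\varphi$ to $\varphi_1:D\to U_1$ by Theorem 1. Suppose that $\varphi_i:D\to U_i$ extends $\varphi$. Its image lies in $K$ and in $\eta_{\delta_i}(U_{i+1})$. Lemma 2, with $\Sigma_0$ the boundary of $D$, gives an extension $\varphi_{i+1}:D\to U_{i+1}$ with $|\varphi_{i+1}-\varphi_i|<2^{-i}$. The maps $\varphi_i$ converge uniformly to an extension with values in $C$. ∎

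*Proof of Theorem 2(a).* For a nonempty finite set $A$, define the closed region

$$C(A)=\{z:g(z)\le\max\nolimits_{x\in A}g(x)\text{ for all }g\in F\}.$$

It contains $A$ and increases with $A$. We define $\mu$ on the simplex of distributions carried by $A$, with values in $C(A)$, by induction on the size of $A$, as in reference 11. For a single point the value is prescribed. For a larger set, $\mu$ is already defined on the boundary of the simplex and maps it into $C(A)$. Lemma 3 extends it over the simplex. ∎

The next lemma is the extension formula of DUGUNDJI [7], with $\mu$ in place of the weighted average.

**LEMMA 4.** *Let $F$ and $\mu$ be as in Theorem 2(a). Let $A$ be a closed subset of a metric space $\Pi$, and let $s:A\to E^n$ be continuous. Suppose that each $p\notin A$ is given an open neighborhood $V_p$ and a point $x_p$, and that $x_p\to s(a)$ whenever $p\to a\in A$. Then $s$ has a continuous extension to $\Pi$ such that, for $q\notin A$, $s(q)=\mu(\lambda)$ for some $\lambda$ supported on points $x_p$ with $q\in V_p$.*

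*Proof.* If $A\ne\emptyset$, shrink $V_p$ so that it lies in the ball of radius $\rho(p,A)/2$ about $p$. Take a locally finite partition of unity $\{\theta_p\}$ on $\Pi\setminus A$ subordinate to $\{V_p\}$. Let $\lambda(q)$ be the distribution formed by placing mass $\theta_p(q)$ at $x_p$ for each $p$, and set $s(q)=\mu(\lambda(q))$. Locally only finitely many points $x_p$ occur, so $s$ is continuous off $A$.

Let $a\in A$, and let $N$ be an open region containing $s(a)$. If $q\in V_p$, then $\rho(p,q)<\rho(p,a)/2$, so $\rho(p,a)<2\rho(q,a)$. Hence, for $q\notin A$ sufficiently near $a$, the support of $\lambda(q)$ lies in $N$. Theorem 2(a) then gives $s(q)\in N$. By Lemma 1, $N$ can be taken arbitrarily small, so $s$ is continuous at $a$. ∎

*Proof of Theorem 2(b).* Let $C$ be a nonempty closed region. Apply Lemma 4 with $\Pi=V_p=E^n$, $A=C$, $s$ the identity, and $x_p$ a point of $C$ nearest to $p$. By part (a), the extension takes its values in $C$, so it is a retraction. ∎

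*Proof of Theorem 3.* Assume (1), and let $s$ be a policy on $A$. If $A=\emptyset$, choose any $x_p\in I(p)$. Otherwise, for $p\notin A$, choose $a(p)\in A$ with $\rho(p,a(p))\le2\rho(p,A)$, and choose $x_p\in I(p)$ with

$$|x_p-s(a(p))|\le\rho\big(s(a(p)),I(p)\big)+\rho(p,A).$$

Let $p\to a\in A$. Then $a(p)\to a$, so $s(a(p))\to s(a)$. By stability, $I(a)$ contains points arbitrarily near $s(a)$, and each such point belongs to $I(p)$ for all $p$ near $a$. Therefore $x_p\to s(a)$.

Apply Lemma 4 with $V_p=\{q:G(q,x_p)<0\}$. Theorem 2(a) gives $G(q,s(q))<0$ for $q\notin A$, which proves (2).

To obtain (3) from (2), take $\Pi=S_b\times[0,1]$, $G(p,z)=g(z)-b$, and $A=S_b\times\{0,1\}$, with $s(x,0)=x$ and $s(x,1)=y$. Finally, (3) gives (1) on letting $t\to0$. ∎

*Proof of Corollary 3.1.* The map $p\mapsto S(p)$ has a closed graph and is locally bounded, so it is usc. It is lsc because $I(p)$ is dense in $S(p)$ and strict inequalities persist under small changes of $p$. By the maximum theorem of BERGE [5], the optimal value $f_{\sup}(p)$ is continuous.

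Append the component $f_{\sup}(p)-\epsilon-f(p,x)$ to $G$. Points of $I(p)$ near an optimal solution make it negative, so the result is again a parametric system. Apply Theorem 3 with $A=\emptyset$. ∎

*Proof of Theorem 4.* Statement (2) is the special case of (3) in which constants are added to the functions. To obtain (1) from (2), take $b'=b-t(1,\dots,1)$ and $e'=e+t\sigma$ for small $t>0$.

Assume (1). Fix $x\in Z$, and let $N$ be an open region with $x\in N\subset\eta_{\epsilon/2}(\{x\})$. A face $Q$ of the cube $[-1,1]^k$ is specified by equations $t_j=\sigma_j$ for $j$ in a possibly empty set $J$. Associate with it the open region

$$R(Q)=N\cap I_b\cap\{z:\sigma_j[h_j(z)-e_j]>0\text{ for } j\in J\}.$$

These regions increase with $Q$. For a vertex $\sigma$, the system

$$g\le b,\qquad -\sigma_jh_j\le-\sigma_je_j\quad(j=1,\dots,k)$$

is satisfied by $x$ and has a strictly feasible point by (1). Stability puts such a point in $N$. Hence every $R(Q)$ is nonempty, and by Theorem 1 it is contractible. Working face by face, we obtain a map $\varphi$ of the cube with $\varphi(Q)\subset R(Q)$ for all $Q$.

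The faces are compact, so the strict inequalities persist when $(g,h)$ is replaced by any continuous $(g',h')$ within some $\delta_x>0$ of it. Then $g'\circ\varphi<b$ on the cube, while $h'_j\circ\varphi-e_j$ is positive on $t_j=1$ and negative on $t_j=-1$. The Poincaré-Miranda theorem gives a point $t$ with $h'(\varphi(t))=e$. The perturbed system thus has a solution in $N$.

Cover $Z$ by finitely many balls of radius $\epsilon/2$ with centers $x\in Z$, and take the least of their $\delta_x$. This proves (3). ∎

*Proof of Theorem 5.* In view of Theorem 2(b), part (a) is an instance of the topological theorem of HELLY [10]. We give a direct proof, of the kind used by MATOUŠEK [13].

Suppose that a minimal infeasible subsystem has $m\ge n+2$ constraints. Let $x^i$ satisfy all of them except the $i$th. The mixing rule maps the simplex of distributions on $\{x^1,\dots,x^m\}$ into $E^n$. By the topological Radon theorem, two disjoint faces have a common image point $z$. For each $i$, one of these faces omits $x^i$, so all its vertices satisfy the $i$th constraint. By Theorem 2(a), so does $z$. Thus $z$ is feasible, a contradiction.

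For (b) we may assume that $f_{\sup}(b)$ is finite. Appending the constraint $-f\le-f_{\sup}(b)-1/q$ makes the system infeasible. By (a), this constraint is already inconsistent with a set of at most $n$ of the original ones. Some one such set occurs for infinitely many integers $q$, and it gives the supremum $f_{\sup}(b)$. ∎

*Proof of Corollary 5.1.* Let $L\supset C$ be the compact region defined by the initial system and the constraints returned so far. Call a constraint from $F$ *weak* if it holds on a part of $L$ of volume greater than $\frac{n}{n+1}\operatorname{vol}L$. The constraints defining $L$ are weak, and any $n+1$ weak constraints have a common solution in $L$. By Theorem 5(a) and the compactness of $L$, some point satisfies all weak constraints.

Query that point. A returned constraint is not weak, so it multiplies the volume of $L$ by at most $n/(n+1)$. After $q$ unsuccessful queries we have $v\le V\exp[-q/(n+1)]$, which gives the bound. ∎

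*Proof of Theorem 6.* A subclass of a stable class is stable, which gives the necessity.

For the sufficiency, we show by induction on $m$ that $F_0\cup\{g_1,\dots,g_m\}$ is stable for all $g_i\in F$. Let $m\ge n+1$. It is enough to consider a system that consists of constraints from $F_0$ and of one constraint $g_i\le b_i$ for each $i$. Let $W$ be the open region of the constraints from $F_0$, and put $U_i=\{g_i<b_i\}$. Let $x$ be feasible, let $y$ be strictly feasible, and let $N$ be an arbitrarily small open region of $F_0$ containing $x$.

To each nonempty $J\subset\{0,1,\dots,m\}$ assign the set

$$R(J)=\begin{cases}\{y\}, & \text{if } J=\{0\},\\ W\cap\bigcap_{i\notin J}U_i, & \text{if } 0\in J,\ J\ne\{0\},\\ N\cap W\cap\bigcap_{i\notin J}U_i, & \text{if } 0\notin J,\end{cases}$$

where $i$ ranges over $1,\dots,m$. These sets increase with $J$.

In the last two cases at most $m-1$ of the $g_i$ occur. By the induction hypothesis, $R(J)$ is then an open region of a stable, confining, separating class. It is nonempty: it contains $y$ in the second case, and the closure property at $x$ supplies a point in the third. By Theorem 1, all the sets $R(J)$ are contractible. Hence there is a map of the simplex with vertices $0,\dots,m$ that sends each face $J$ into $R(J)$.

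By the topological Radon theorem, there are disjoint $J$ and $J'$ and a point $z\in R(J)\cap R(J')$. One of the two index sets omits $0$, so $z\in N\cap W$. For each $i\ge1$, one of them omits $i$, so $z\in U_i$. Thus $z$ is a strictly feasible point in $N$. ∎

*Proof of Theorem 7. Sufficiency.* If $x\in S_b$ and $y\in I_b$, explicit quasiconvexity puts $(1-t)x+ty$ in $I_b$ for $0<t\le1$. This is the argument of reference 8.

*Necessity.* A translation is a product of two point reflections, so $F$ is invariant under translations. We first show that $F$ is separating. Take a system with $S_b$ nonempty and compact. Given $x\ne y$, let $z$ maximize $(y-x)\cdot z$ over $S_b$. Then $z+y-x\notin S_b$, so $g_i(z)<g_i(z+y-x)$ for some $i$. The translate $w\mapsto g_i(w+z-x)$ is therefore smaller at $x$ than at $y$.

Now let $g\in F$, let $\beta>\max\{g(x),g(y)\}$, and put $c=(x+y)/2$. The open region

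$$U=\{z:g(z)<\beta,\ g(x+y-z)<\beta\}$$

contains $x$, so it is contractible by Theorem 1. The set $U-c$ is symmetric about the origin.

Define an odd map of the $0$-sphere into $U-c$ by $\pm1\mapsto\pm(x-c)$. Given an odd map of the $(d-1)$-sphere into $U-c$, extend it over the upper hemisphere of the $d$-sphere by contractibility, and over the lower hemisphere by oddness. We arrive at an odd map of the $n$-sphere into $U-c\subset E^n$. By the Borsuk-Ulam theorem it has a zero, so $c\in U$.

It follows that $g(c)\le\max\{g(x),g(y)\}$ for all $x$ and $y$. Repeated bisection and continuity show that $g$ is quasiconvex.

Finally, suppose that $g(y)<g(x)$. The set $\{z:g(z)<g(x)\}$ is open and convex and contains $y$. By stability, its closure contains $x$. It therefore contains every point strictly between $x$ and $y$. ∎

*Proof of Theorem 8.* Put $u_0=f_{\sup}(b)-f$ and $u_i=g_i-b_i$ for $i=1,\dots,m$. No point makes all the $u_i$ negative. Let $\Delta$ be the unit simplex in $E^{m+1}$.

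Suppose that for every $p\in\Delta$ there is an $x$ with $p\cdot u(x)<0$. Then $G(p,x)=p\cdot u(x)$ is a parametric system from $F$, and Theorem 3 gives a continuous $s$ with $p\cdot u(s(p))<0$ for all $p$. By Brouwer's theorem, the map sending $p$ to the point of $\Delta$ nearest to $p+u(s(p))$ has a fixed point $p^*$. This point maximizes $p\cdot u(s(p^*))$ over $p\in\Delta$. Hence

$$\max_i u_i(s(p^*))=p^*\cdot u(s(p^*))<0,$$

a contradiction.

Some $p\in\Delta$ therefore satisfies $p\cdot u(x)\ge0$ for all $x$. Since $I_b\ne\emptyset$, we have $p_0>0$. With $\pi_i=p_i/p_0$, the supremum in the theorem is at most $f_{\sup}(b)$. Restricting $x$ to $S_b$ gives the reverse inequality. ∎

*Verification of Example 1.* Let $x\in S_b$ and $y\in I_b$, and let $w$ be their componentwise minimum, as in the proof of Theorem 6 of reference 9. For $0<t<1$, the point $x^t=(1-t)x+tw$ satisfies the bounds. It satisfies each increasing constraint strictly: if $w\ne x$, then $g_i(x^t)<g_i(x)$, and if $w=x$, then $g_i(x^t)\le g_i(y)$. A sufficiently short step from $x^t$ toward $y$ makes the bounds strict as well. Hence the class is stable.

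Now let $n=2$. The region $C(\{x,y\})$ defined in the proof of Theorem 2(a) consists of the points $z$ in the box spanned by $x$ and $y$ that satisfy $z\le x$ or $z\le y$. Indeed, any other point of the box is excluded, for small $\epsilon>0$, by the increasing function

$$z\mapsto\min\Big\{\sum\nolimits_j(z_j-x_j)^+,\ \sum\nolimits_j(z_j-y_j)^+\Big\}+\epsilon\sum\nolimits_j z_j .$$

Take $x=(0,2)$, with $y=(1,0)$ and then $y=(1,1)$. The two regions are L-shaped arcs that start at $x$ and share an initial piece, and neither contains the other. A homeomorphism making all members of the class quasiconvex would carry these arcs to convex sets, hence to line segments. But two segments that share an endpoint and an initial piece are nested. ∎

*Verification of Example 2.* Let $D$ be a nonempty subset of $A\cup\{\pm e_1,\dots,\pm e_n\}$ in which any $n$ or fewer vectors are linearly independent. If $0$ lies in the convex hull of $D$, Carathéodory's theorem expresses it as a positive combination of exactly $n+1$ members, so it lies in the interior of the hull. There are only finitely many such sets $D$. Hence there is a $c>0$ such that each of them satisfies one of the following:

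(i) $\max_{a\in D}a\cdot v\ge c|v|$ for all $v$;

(ii) some unit vector $d$ has $a\cdot d\le-c$ for all $a\in D$.

Take $\delta<c$. Let $y\in I_b$ and $x\in S_b\setminus I_b$, and let $D$ be the set of linear parts of the constraints active at $x$. Two opposite bounds cannot both be active, so $D$ is a set of the kind just described. Each active constraint is smaller at $y$ than at $x$, so $a\cdot(y-x)<\delta|y-x|$ for all $a\in D$. This excludes (i). By (ii), $x+td\in I_b$ for all small $t>0$. ∎

## REFERENCES

1. A. R. ALIMOV AND I. G. TSAR'KOV, "Connectedness and Solarity in Problems of Best and Near-Best Approximation," *Russian Math. Surveys* **71**, 1–77 (2016).
2. M. AVRIEL AND I. ZANG, "Generalized Arcwise-Connected Functions and Characterizations of Local-Global Minimum Properties," *J. Optim. Theory Appl.* **32**, 407–425 (1980).
3. E. G. BAJMÓCZY AND I. BÁRÁNY, "On a Common Generalization of Borsuk's and Radon's Theorem," *Acta Math. Acad. Sci. Hungar.* **34**, 347–350 (1979).
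4. A. BASU AND T. OERTEL, "Centerpoints: A Link between Optimization and Convex Geometry," *SIAM J. Optim.* **27**, 866–889 (2017).
5. C. BERGE, *Topological Spaces*, Macmillan, New York, 1963.
6. A. L. BROWN, "Suns in Normed Linear Spaces Which Are Finite Dimensional," *Math. Ann.* **279**, 87–101 (1987).
7. J. DUGUNDJI, "An Extension of Tietze's Theorem," *Pacific J. Math.* **1**, 353–367 (1951).
8. J. P. EVANS AND F. J. GOULD, "Stability in Nonlinear Programming," *Opns. Res.* **18**, 107–118 (1970).
9. H. J. GREENBERG AND W. P. PIERSKALLA, "Extensions of the Evans-Gould Stability Theorems for Mathematical Programs," *Opns. Res.* **20**, 143–153 (1972).
10. E. HELLY, "Über Systeme von abgeschlossenen Mengen mit gemeinschaftlichen Punkten," *Monatsh. Math. Phys.* **37**, 281–302 (1930).
11. C. D. HORVATH, "Contractibility and Generalized Convexity," *J. Math. Anal. and Appl.* **156**, 341–357 (1991).
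12. D. H. MARTIN, "The Essence of Invexity," *J. Optim. Theory Appl.* **47**, 65–76 (1985).
13. J. MATOUŠEK, "A Helly-Type Theorem for Unions of Convex Sets," *Discrete Comput. Geom.* **18**, 1–12 (1997).
14. E. MICHAEL, "Continuous Selections II," *Ann. of Math.* **64**, 562–580 (1956).
15. Y. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
16. M. L. J. VAN DE VEL, *Theory of Convex Structures*, North-Holland, Amsterdam, 1993.
17. I. ZANG AND M. AVRIEL, "On Functions Whose Local Minima Are Global," *J. Optim. Theory Appl.* **16**, 183–190 (1975).
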